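# Exact ReLU Verification Stays Hard Under Fixed Noise in Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Soltanalian (2026) proved that exact verification of ReLU networks remains hard when every coefficient receives Gaussian noise of standard deviation $2^{-11}$. The proof needs a verification margin proportional to the size of the network. We ask whether fixed-noise hardness can occur on architectures for which every instance with such a margin is easy.

It can. We consider one-hidden-layer networks placed on the lattice $\mathbb Z^d$, with boundedly many nodes per site and only short connections. Their maxima admit an additive approximation scheme. For $d=1$, any fixed noise level turns a coNP-hard verification problem into one solvable exactly in polynomial time with high probability. For $d=2$, and for every fixed rational noise level $\sigma\in(0,1]$, no polynomial-time algorithm is correct with probability $2/3$ on every perturbed base instance, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

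The main obstacle is that repeating a signal in the plane increases its noise as fast as its strength. We overcome this by splitting each signal into parity shares, so that optimization exposes only the share with the least noise. Recursing on this construction reduces constant noise to inverse-polynomial effective noise, with polynomial overhead and no loss of locality.

## 1 Introduction

An exact verifier must decide whether a network's output stays below a threshold on an entire input box. The problem is coNP-hard (Katz et al., 2017; Sälzer and Lange, 2021). Smoothed analysis (Spielman and Teng, 2004) asks whether it stays hard after the adversary's coefficients are randomly perturbed.

Soltanalian (2026) showed that it does, at a noise level independent of network size. That paper identifies an *extensive gap* as the mechanism: the noise can move the output by an amount linear in the size, so the reduction supplies a larger linear margin. Its ablation shows that the resulting certificate fails at fixed noise when the margin stops growing.

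This raises a question. **Can exact verification be hard at fixed noise on a class of networks where extensive gaps are easy?**

Locally connected layers are a natural test. If each hidden unit reads a small window of an image, cutting the image into patches approximates the maximum to within any constant fraction of the size. Locality therefore disposes of instances with large margins, and one might expect noise to dispose of the delicate ones that remain. We show that this expectation is right for one-dimensional signals and wrong for images.

**Quantitative step beyond gap hardness.** The following count motivates the construction. Representing a bit by $D$ well-connected copies raises the cost of corrupting it to order $D$. In the plane, this takes about $D$ wires of length $D$. Their $D^2$ noise terms also sum to order $D$, so nothing is gained. This is the balance found by Imry and Ma (1975) for two-dimensional magnets in random fields.

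We replace each wire by $K$ wires whose signs multiply to the transmitted sign. The wires now have length about $DK$, and each acquires a random preference of order $\sqrt{DK}$ for one sign. But the product can be reversed by reversing *any one* wire. The optimum therefore sees only the smallest preference, which has order $\sqrt{DK}/K$. Forming the product adds noise of order at most $K$. With $D=K^3$, the total noise has order $K\sqrt D=D/\sqrt K$, which is smaller than the signal.

**What is established.**

1. **A local self-similar encoding.** One substitution step replaces a system of parity constraints in the plane by a larger one with the same bounds on degree, range and density.

2. **A noise-contraction theorem.** Each step reduces the second moment of the effective noise and the probability of a gross failure. The analysis covers fractional inputs, clipping and rounding.

3. **Hardness in two dimensions at every fixed noise level up to one.** The result excludes even algorithms that err with probability $1/3$.

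4. **Optimality of the dimension.** In one dimension, noise removes the worst-case hardness.

## 2 Model and main result

We study networks
$$
g(x)=b_0+\sum_v a_v\operatorname{ReLU}\Bigl(b_v+\sum_{i\to v}w_{vi}x_i\Bigr),\qquad x\in[-1,1]^n,
$$
with rational base coefficients in $[-1,1]$. An instance $(g,\tau)$ is *safe* if $\max g\le\tau$. Its size $s$ counts nodes and coefficients, and $B$ is the largest encoding length of a number in the instance.

The noise model is that of Soltanalian (2026). Let $h=2^{-B}\le\sigma\le1$. Every bias, and the weight of every connection that is present, is independently changed from $q$ to
$$
\widetilde q=\Pi_{[-2,2]}\Bigl(h\operatorname{round}\bigl((q+\sigma Z_q)/h\bigr)\Bigr),\qquad Z_q\sim\mathcal N(0,1),
\tag{1}
$$
where $\Pi$ denotes clipping. The box and threshold are not perturbed.

A network is **$(d,R)$-local** if its inputs and hidden units are placed on $\mathbb Z^d$, at most $R$ per site, so that each unit reads only inputs within $\ell_\infty$-distance one. The placement is part of the instance. For $d=2$, this is a sparse locally connected layer with $3\times3$ windows and boundedly many channels.

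**Theorem 1 (Fixed-noise hardness in two dimensions).** *There is an absolute constant $R$ with the following property. Fix a rational $\sigma\in(0,1]$. Suppose a randomized algorithm runs in time polynomial in $s$ and $B$ and, for every $(2,R)$-local base instance with $2^{-B}\le\sigma$, decides the perturbed instance correctly with probability at least $2/3$ over the noise and its own coins. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*It suffices to assume this for base networks with hidden fan-in at most three, all output weights equal to $1$, and all other coefficients except one in $\{-1,0,1\}$.*

By Markov's inequality, a sound and complete verifier with polynomial expected running time would give such an algorithm. Theorem 1 therefore extends the earlier lower bound to local architectures and to the whole noise range of the model.

**Proposition 2 (What locality makes easy).** *Fix $d$ and $R$.*

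*(a) For each fixed $\varepsilon>0$, the maximum of a $(d,R)$-local network with $m$ hidden units and coefficients in $[-2,2]$ can be computed to within $\varepsilon m$ in polynomial time.*

*(b) For $d=1$ and $R\ge9$, verification without noise is coNP-hard.*

*(c) For $d=1$ and each fixed $\sigma\in(0,1]$, there is a sound and complete verifier that, for every base instance and every $\delta\in(0,1)$, runs in time $\operatorname{poly}(s,B,1/\delta)$ with probability at least $1-\delta$.*

The transfer theorem of Soltanalian (2026, Theorem 4) requires a margin greater than $\sigma m$. By (a), all local instances satisfying that requirement at fixed $\sigma$ are decidable in polynomial time. It therefore cannot yield Theorem 1 unless $\mathrm P=\mathrm{NP}$.

## 3 A self-similar parity embedding

### 3.1 Diagrams

We use explicit expanders (see Dinur, 2007, Lemma 2.1). There are constants $\Delta\ge3$ and $\alpha>0$ such that, for every $N$, one can construct in polynomial time an $N$-vertex multigraph of maximum degree at most $\Delta$ in which every set $A$ of at most $N/2$ vertices has at least $\alpha|A|$ outgoing edges. We discard loops. Put
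$$
k_0=\Delta+2,\qquad \Lambda=\lceil20(1+\Delta/\alpha)\rceil,\qquad \kappa=141k_0.
$$

A *diagram* is a simple triangle-free graph with oriented edges. Edges carry signs, and vertices, called *gates*, constrain the signs at them. There are three types:

- An *equality gate* has degree between $1$ and $k_0$ and requires equal signs.
- A *parity gate* has degree three and requires product $+1$.
- A *fuse* has degree two and requires equal signs.

The first two types are called *strong*. They will cost more to violate than fuses. The satisfying patterns of a gate $c$ form a group $\mathcal C_c$ of order at most four under coordinatewise multiplication.

A diagram is *drawn* if its gates are placed on $\mathbb Z^2$, at most $\kappa$ per site, with adjacent gates at $\ell_\infty$-distance at most one. Edges may cross.

### 3.2 One substitution step

For an integer $K\ge3$, set
$$
D=K^3,\qquad N=\Lambda D,\qquad M=8\kappa k_0NK,\qquad \ell=2M.
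$$

**Cables.** A *comb* is a path of $K-1$ parity gates. Its first gate has an additional *end edge*, which leaves $K$ free slots. We number them so that slot $1$ is at the first gate.

A *cable* consists of two combs whose $i$th slots are joined, for each $i$, by a *chain* of $2\ell+1$ degree-two equality gates. A cable joins two gates through its end edges. In a satisfying assignment, the chains carry arbitrary signs, called *shares*, and both end edges carry their product.

**Replacing an edge.** Each edge $e$ becomes a *filter* with $N$ parallel *strands*. From the tail of $e$ to its head, each strand reads
$$
\sim\ \text{fuse}\ \sim\ \text{core}_1\ \sim\ \text{fuse}\ \sim\ \text{fuse}\ \sim\ \text{core}_2\ \sim\ \text{fuse}\ \sim
$$
where every $\sim$ is a cable and the core gates are equality gates. For $i=1,2$, the $N$ gates $\text{core}_i$ are also joined by cables along the edges of the expander.

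*Stage $i$* consists of these core gates, all cables attached to them, and the $2N$ fuses at the ends of those cables. Its *seam* is the set of $N$ edges that leave its core gates along the strands toward the head of $e$. A seam separates the two ends of the filter. The two stages are disjoint and have no edge between them.

**Replacing a gate.** A strong gate becomes $N$ copies of itself, with copy $i$ attached to strand $i$ of each incident filter. A fuse becomes $D$ copies, attached to strands $1,\dots,D$. Its other strand ends receive degree-one equality gates.

All new edges are regarded as parts of filters. We orient them by one fixed template in which each chain is directed from its first comb to its second. The result is again a diagram, since every cycle passes through a chain. Gates outside cables are called *main gates*.

**Lemma 3 (Layout).** *If a diagram is drawn, its substitute can be drawn, with the same $\kappa$, in time polynomial in the size of the substitute.*

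The proof is in Appendix A.

### 3.3 Realization by ReLUs

We use three modules, all with output weights one.

| Module | Hidden units |
|---|---|
| single | $\operatorname{ReLU}(x)$ and $\operatorname{ReLU}(-x)$ |
| pair | $\operatorname{ReLU}(x_1+x_2)$ and $\operatorname{ReLU}(-x_1-x_2)$ |
| triple | $\operatorname{ReLU}(y\cdot x-1)$ for the four $y\in\{\pm1\}^3$ with $y_1y_2y_3=1$ |

**Lemma 4 (Mean gaps).** *There is an absolute $\gamma>0$ such that the following hold for all $\sigma\in(0,1]$ and $B\ge5$.*

*(a) The expected output of a perturbed pair module takes one value on sign patterns with product $+1$, and a value smaller by some $\gamma_2\in[\gamma,128]$ on the others. The same holds for the triple module, with a gap $\gamma_3\in[\gamma,128]$.*

*(b) The expected output $\psi$ of a perturbed single module is even and satisfies $\psi(1)-\psi(x)\ge\gamma(1-|x|)$ on $[-1,1]$.*

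Appendix B gives the calculation.

Let $r$ be an integer to be chosen later. The network of a diagram has one input $x_e$ per edge. A fuse receives $r$ pair modules. An equality gate receives $\Lambda r$ pair modules for each pair of its edges. A parity gate receives $\lceil128\Lambda/\gamma\rceil r$ triple modules.

Because of clipping, the sum of these perturbed modules is $C_0r$-Lipschitz in each input, for an absolute constant $C_0$. Each edge also receives $\lceil2C_0/\gamma\rceil r$ single modules, whose perturbed sum we denote by $\lambda_e(x_e)$. Their role is to push $x_e$ to $\pm1$.

## 4 Noise contraction under substitution

Start with a drawn diagram $\mathcal D_L$. For $j=L-1,\dots,0$, obtain $\mathcal D_j$ from $\mathcal D_{j+1}$ by substitution with
$$
K_j=K_0+j.
$$
Form the network of $\mathcal D_0$. Place gate modules at their gates, and place each input and its single modules at the tail of its edge. By Lemma 3, the network is $(2,R)$-local with $R=O(r)$, independently of $L$.

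Every unit descends from exactly one gate or edge of $\mathcal D_j$, and we say that it *belongs* to that gate or edge. The same terminology applies to inputs and to objects of lower levels. Inputs always belong to edges.

Let $H$ be minus the perturbed output, omitting the output bias. We study minima of $H$.

### 4.1 Effective tables

Fix $\beta\in(0,1/10]$, and define
$$
J_0=\gamma_2r,\quad J_{j+1}=K_j^3J_j,\qquad
\beta_0=\beta/2,\quad \beta_{j+1}=\beta_j+K_j^{-2}.
$$
We take $K_0$ large enough that $\beta_j\le\beta$ for all $j$.

By Lemma 4, the mean cost of violating a level-zero fuse is $J_0$. For a strong gate it lies in $[\Lambda J_0,(\Lambda'-1)J_0]$, where $\Lambda'\ge2k_0\Lambda$ is a suitable absolute constant.

We define three things recursively: an *interface* $\Sigma_e$, which is a set of inputs belonging to the edge $e$; a function $H_c$ for each gate $c$; and the property that an edge is *rigid*.

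**Level zero.** Set $\Sigma_e=\{x_e\}$. Let $-H_c$ be the sum of the modules of $c$ and of $\lambda_e/2$ over its edges. Call $e$ rigid if, for both choices of sign,
$$
\lambda_e(\pm1)-\lambda_e(\pm t)>C_0r(1-t)\qquad(0\le t<1).
\tag{2}
$$

**Tables at level $j$.** For a sign pattern $y$ at $c$, put
$$
V_c(y)=\min\{H_c(x):x\equiv y_e\text{ on }\Sigma_e\text{ for every edge }e\text{ at }c\},
$$
$$
U_c=\frac{V_c-\min_{\mathcal C_c}V_c}{J_j},\qquad
\rho_c=\min\Bigl\{1,\max_{\mathcal C_c}U_c\Bigr\}.
$$
Thus $\rho_c$ measures the effective noise among satisfying patterns. Call $c$ *good* if:

- all its edges are rigid;
- $\rho_c\le1/100$; and
- on violating patterns, $U_c$ lies in $[1-\beta_j,1+\beta_j]$ if $c$ is a fuse, and in $[\Lambda/2,\Lambda']$ if $c$ is strong.

Otherwise $c$ is *bad*.

**Passing to level $j+1$.** A stage is *clean* if all its gates are good and their values of $\rho$ sum to at most $1/10$. An edge $e$ is rigid if its filter has a clean stage. Select the first clean stage, or stage $1$ if neither is clean. Let $\Sigma_e$ be the union of the interfaces along the selected seam.

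The *territory* $T_c$ consists of the level-$j$ gates replacing $c$, together with those on its side of the selected seam in each incident filter. Set $H_c=\sum_{c'\in T_c}H_{c'}$.

Two properties follow by induction.

- **(P1)** At every level, $H=\sum_cH_c$. An input occurs in $H_c$ only if it belongs to an edge at $c$. It occurs in two such functions only if it is in the interface of the edge joining their gates.
- **(P2)** The interface and rigidity of $e$ depend only on units belonging to $e$. The table and goodness of $c$ depend only on units belonging to $c$ or its edges. Hence disjoint sets of gates with no edges between them have mutually independent tables and goodness indicators.

### 4.2 A deterministic gluing lemma

The next lemma holds for all coefficient values in $[-2,2]$.

**Lemma 5 (Exact gluing).**

*(a) Suppose $e$ is rigid and $x$ minimizes $H$ over the inputs belonging to $e$, with all others fixed arbitrarily. Then $x$ is identically $+1$ or identically $-1$ on $\Sigma_e$.*

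*(b) Let $T$ be a set of gates of one level whose internal edges are rigid. Fix a sign on the interface of each edge leaving $T$. Then the minimum of $\sum_{c\in T}H_c$ equals the minimum of $\sum_{c\in T}V_c$ over signs on the internal edges. Every minimizer of the former induces one of the latter.*

*In (b), two adjacent gates may first be merged by adding their functions $H_c$. The edge between them then need not be rigid.*

*Proof.* At any level, (a) implies (b). A minimizer has a sign on every internal interface, and by (P1) the remaining inputs can be optimized separately for each gate. This also applies to a merged gate. At level zero, (a) follows from (2) and the definition of $C_0$.

Assume both parts at level $j$. Let $e$ be a rigid edge at level $j+1$, and let $T$ be its selected stage. All edges at $T$ are rigid and belong to $e$. Therefore $x$ gives them signs, and the internal signs minimize $\sum_{c\in T}U_c$ given the signs on the outer edges of the fuses.

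Suppose $t\ge1$ strong gates of $T$ are violated. Call a core gate *spoiled* if it, or a gate in a cable attached to it, is violated. At most $2t$ core gates are spoiled. Each unspoiled core gate has a single sign, and unspoiled expander neighbors agree.

Let $A$ be the smaller sign class of unspoiled core gates. Every expander edge leaving $A$ ends at a spoiled gate, so $\alpha|A|\le2t\Delta$. Give all core gates the other sign, and extend this to satisfy all cables of $T$. The inner sign changes at no more than
$$
2(2t+|A|)\le4t(1+\Delta/\alpha)\le t\Lambda/5
$$
fuses. The cost therefore changes by at most
$$
\frac1{10}+\frac{11}{10}\cdot\frac{t\Lambda}{5}-\frac{t\Lambda}{2}<0,
$$
a contradiction. So all strong gates of $T$ are satisfied. Since the expander is connected, all seam edges have the same sign. ∎

### 4.3 Symmetry and the cheapest share

A systematic preference for one sign would accumulate across levels. The following symmetry excludes it.

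**Lemma 6 (Sign symmetry).** *At any level, let $T$ be a set of gates and let $F$ be a set of edges containing all edges at $T$. Suppose $z\in\{\pm1\}^F$ satisfies every gate of $T$. Then there is a sign change $x_i\mapsto\hat z_ix_i$ on the inputs belonging to $F$ with the following properties.*

*(a) Applied inside the perturbed units belonging to $T\cup F$, it preserves their joint law, after relabeling units within modules.*

*(b) It preserves interfaces and rigidity in $F$, and replaces $V_c(y)$ by $V_c(zy)$ for $c\in T$.*

*(c) It equals $z_e$ on $\Sigma_e$, and on every input of $e$ read by a unit belonging to an endpoint of $e$.*

*Proof.* At level zero, take $\hat z=z$. This sign change permutes the base units within each module concerned. The perturbation (1) commutes in law with negation, and condition (2) is symmetric. All three claims follow.

At level $j+1$, lift $z$ to level $j$ as follows. In the filter of $e$, assign $z_e$ to every end edge and to the edges along the first chain of every cable. Assign $+1$ to the other edges. This satisfies all level-$j$ gates belonging to $T\cup F$, so the inductive hypothesis applies.

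Multiplication by an element of $\mathcal C_{c'}$ preserves $\rho_{c'}$ and the goodness of $c'$. Thus the same stages are clean, and the selected seams are unchanged. All seam edges, and all edges by which a filter is attached, are end edges. This gives (c), and changing variables in the definition of $V_c$ completes (b). ∎

**Lemma 7 (Cheapest share).** *Let $K\ge2$, and let $X_1,X_1',\dots,X_K,X_K'$ be independent copies of a symmetric random variable with second moment at most $v^2$. Then*
$$
\mathbb E\min_i|X_i+X_i'|^2\le513\,v^2/K^2.
$$

*Proof.* By symmetry we may replace each sum by a difference. We have $\mathbb P\{|X_1|\le2v\}\ge3/4$. For $0<t\le4v$, partition $[-2v,2v]$ into at most $8v/t$ intervals of length at most $t$. Cauchy–Schwarz gives
$$
\mathbb P\{|X_1-X_1'|\le t\}\ge\frac9{16}\cdot\frac{t}{8v}\ge\frac{t}{16v}.
$$
For $t>4v$, Chebyshev's inequality gives $\mathbb P\{|X_1-X_1'|>t\}\le2v^2/t^2$. The expectation is therefore at most
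$$
\int_0^\infty2te^{-Kt/(16v)}dt+\int_{4v}^\infty2t\Bigl(\frac{2v^2}{t^2}\Bigr)^Kdt
=\frac{512v^2}{K^2}+\frac{16v^2\,8^{-K}}{K-1}
\le\frac{513v^2}{K^2}.\qquad∎
$$

No density assumption is needed. This matters because we have no explicit description of the noise law at higher levels.

### 4.4 The contraction theorem

Set $\varepsilon_0=K_0^{-120}$ and $\varepsilon_{j+1}=\varepsilon_j/\sqrt{K_j}$.

**Theorem 8 (Noise contraction).** *Given $\beta$, choose $K_0$ sufficiently large and then $r$ sufficiently large. For all $\sigma\in(0,1]$, $B\ge5$, $L$ and $\mathcal D_L$, every gate $c$ of level $j$ satisfies*
$$
\mathbb E\rho_c^2\le\varepsilon_j,\qquad
\mathbb P\{c\text{ is bad}\}\le\varepsilon_j^{3/2}.
\tag{3}
$$

*Proof.* At level zero, both quantities are $O_\beta(1/r)$ by Appendix B. This settles the base case once $K_0$ is fixed. All implicit constants below are absolute, and in particular do not depend on $r$ or $j$.

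Assume (3) at level $j$, and write $K=K_j$ and $\varepsilon=\varepsilon_j$. For large $K_0$, the recursion gives $\varepsilon\le K^{-120}$.

Fix a gate $c$ of level $j+1$. Its *block* consists of the level-$j$ gates belonging to $c$ or its edges. The block has $O(D)$ main gates and cables, and $\ell=O(K^4)$. It therefore has at most $S=K^9$ gates.

**Step 1: failures are isolated.** Call a gate *suspect* if it is bad or has $\rho>1/(100S)$. By (3), this has probability $O(S^2\varepsilon)$. Let $\mathcal A$ be the event that the block has no two nonadjacent suspects. By (P2),
$$
\mathbb P(\mathcal A^c)=O(S^6\varepsilon^2)\le K^{55}\varepsilon^2\le\varepsilon_{j+1}^{3/2}.
\tag{4}
$$

Assume $\mathcal A$. Since the diagram is triangle-free, there are at most two suspects, and if there are two they are adjacent. The values of $\rho$ at good gates sum to at most $3/100$. The bad gates cannot meet both stages of a filter. Hence every edge at $c$ is rigid.

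**Step 2: an isolated failure is harmless.** Continue to assume $\mathcal A$. If $T_c$ has two bad gates, merge them. Shift the table of the bad gate, if any, to have minimum zero, and divide it by $J_j$. For good gates use the tables $U$. All these costs are nonnegative.

Let $W(y)$ be the least total cost of a sign assignment to $T_c$ with sign $y_e$ on the selected seam of each edge $e$ at $c$. Lemma 5 gives
$$
U_c=\bigl(W-\min_{\mathcal C_c}W\bigr)/D.
\tag{5}
$$

A bad gate does not touch a selected seam, because both ends of each seam edge lie in a clean stage. In any assignment we may therefore reset its edges to a pattern of cost zero. This adds at most $2k_0\Lambda'$ at its neighbors. Put $C_1=1+2k_0\Lambda'$. We claim that
$$
\begin{array}{ll}
0\le W(y)\le C_1&\text{if }y\in\mathcal C_c,\\[2pt]
(1-\beta_j)(D-2)\le W(y)\le(1+\beta_j)D+C_1&\text{if }y\notin\mathcal C_c\text{ and }c\text{ is a fuse},\\[2pt]
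(1-\beta_j)(N-2)\le W(y)\le(1+\beta_j)k_0N+C_1&\text{if }y\notin\mathcal C_c\text{ and }c\text{ is strong}.
\end{array}
$$

For the first two upper bounds, propagate $y_e$ through each filter. This violates either nothing or just the $D$ copies of $c$. For the third, propagate $y_e$ as far as the layer of fuses nearest to $c$, and use $+1$ beyond it. This violates at most $k_0N$ fuses. In each case, finish by resetting the bad gate.

For the lower bounds, consider each copy of $c$ together with the strand segments joining it to the seams. These sets of gates are disjoint. If $y\notin\mathcal C_c$, each contains a violated gate, and all but at most two contain only good gates.

For large $K_0$ we have $(C_1+2)/D\le K^{-2}$, and the claim and (5) show that $c$ is good. Together with (4), this proves the second bound in (3).

**Step 3: the remaining noise contracts.** Let $\mathcal B$ be the event that $\mathcal A$ holds and the block has no bad gate. Then
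$$
\mathbb P(\mathcal B^c)\le K^{55}\varepsilon^2+S\varepsilon^{3/2}\le\varepsilon/K.
\tag{6}
$$
On $\mathcal B$, every filter selects stage $1$, so $T_c$ equals a fixed set of gates. Partition this fixed set into $O(D)$ *parts*, each a main gate or a cable.

On satisfying patterns, write $\overline U=\min\{U,1\}$. For a part $P$ and $y\in\mathcal C_c$, let $W_P(y)$ be the least sum of $\overline U$ over assignments that satisfy $P$ and give each of its end edges the sign $y_e$ of the filter containing that edge. These variables are defined on the whole probability space, so we never condition on $\mathcal B$.

On $\mathcal B$, satisfying assignments cost at most $3/100$, while any violation costs at least $9/10$. In a satisfying assignment, the seams determine all end edges. Hence
$$
W(y)=\sum_PW_P(y)\qquad\text{on }\mathcal B,\ \text{for }y\in\mathcal C_c.
\tag{7}
$$

Fix $y,y'\in\mathcal C_c$ and put $Z_P=W_P(y)-W_P(y')$. Apply Lemma 6 at level $j$ to the lift of $yy'$. It exchanges $W_P(y)$ and $W_P(y')$, so $\mathbb EZ_P=0$. Each part is adjacent to at most $k_0$ others. By (P2),
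$$
\mathbb E\Bigl(\sum_PZ_P\Bigr)^2\le(k_0+1)\sum_P\mathbb EZ_P^2.
\tag{8}
$$

For a main gate, $\mathbb EZ_P^2\le\varepsilon$. For a cable, let $X_i$ and $X_i'$ be the sums of $\overline U(+,+)-\overline U(-,-)$ over the first and last $\ell$ gates of chain $i$.

These $2K$ sums are independent, because the middle gate of each chain is omitted. They have the same law, because the half-chains are built identically. They are symmetric by Lemma 6. Their summands are centered, have second moment at most $\varepsilon$, and are independent unless adjacent. Thus $\mathbb EX_i^2\le3\ell\varepsilon$.

Take an optimal assignment for one sign of the cable and reverse share $i$. After updating the combs, this is a satisfying assignment for the other sign. Since $i$ is arbitrary,
$$
|Z_P|\le\min_i|X_i+X_i'|+\sum_{c'}\rho_{c'},
$$
where the sum runs over the at most $3K$ comb gates and middle gates. Lemma 7 gives
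$$
\mathbb EZ_P^2=O\bigl(\ell\varepsilon/K^2+K^2\varepsilon\bigr)=O(K^2\varepsilon).
$$
Combining (5)–(8) and summing over at most sixteen pairs $y,y'$,
$$
\mathbb E\rho_c^2\le\frac\varepsilon K+O\Bigl(\frac{D\cdot K^2\varepsilon}{D^2}\Bigr)
=O(\varepsilon/K).
$$
For large $K_0$ this is at most $\varepsilon/\sqrt K=\varepsilon_{j+1}$. ∎

## 5 From noise contraction to a BPP collapse

For a graph $G$, let $u(G)$ be the least number of edges left uncut by a bipartition. By Berman and Karpinski (1999), there are constants $0<\theta_1<\theta_2$ such that it is NP-hard to distinguish cubic graphs with $m$ edges and $u(G)\le\theta_1m$ from those with $u(G)\ge\theta_2m$. Taking disjoint copies, we may assume that $m$ is large.

Choose $\beta\le1/10$ with
$$
(1+\beta)\theta_1<(1-\beta)\theta_2.
\tag{9}
$$
Fix $K_0\ge(2\Lambda)^4$ and $r$ as in Theorem 8. This fixes $R$. The Max-Cut gap serves to absorb the factors $1\pm\beta$. It does not give a margin proportional to the network size.

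### 5.1 Two networks

Place an equality gate for vertex $i$ at $(i,i)$. For each edge $ii'$, take the lattice path from $(i,i)$ through $(i',i)$ to $(i',i')$, and put a new fuse at each interior point. At most six paths visit a site. This gives a drawn diagram $\mathcal D_L$ with at most $2m^2$ gates.

Let $L$ be least with $\varepsilon_L\le m^{-16}$. Then $L=O(\log m)$. The substitutions multiply the number of gates by at most
$$
\prod_{j<L}K_j^9=(\varepsilon_0/\varepsilon_L)^{18}=\operatorname{poly}(m).
$$
Call the resulting network $g$.

To obtain a second network $g'$, mark one fuse $c$ on each path of $\mathcal D_L$ and one edge $e$ at that fuse. In all units belonging to $c$, negate the weights on inputs belonging to $e$. The marked fuses will then ask for opposite signs.

Let $\mu$ and $\mu'$ be the expected maxima of the two perturbed networks, without output biases.

**Lemma 9 (The expected maxima encode the cut).** *For large $m$,*
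$$
(1-\beta)u(G)-1\le\frac{\mu-\mu'}{J_L}\le(1+\beta)u(G)+1.
$$

*Proof.* Couple the networks by perturbing $g$ and then negating the indicated weights. Use primes for quantities computed from the second network. At level $L$, all interfaces and rigidity events agree, as do the tables of unmarked gates.

For a marked pair $(c,e)$, apply Lemma 6 with $T=\varnothing$, $F=\{e\}$ and $z_e=-1$. By part (c), this law-preserving change, combined with the negation in $c$, turns $H_c(x)$ into $H_c(\hat zx)$. Therefore $V_c'$ has the law of $V_c$ with its $e$-argument reversed, jointly with the rigidity of its edges.

In particular, $v_c=\min V_c$ and $v_c'=\min V_c'$ have equal expectations. So the random variable
$$
Y=\frac{(\min H'-\sum_cv_c')-(\min H-\sum_cv_c)}{J_L}
$$
has mean $(\mu-\mu')/J_L$.

By Theorem 8, with probability $1-O(m^6\varepsilon_L)$, every level-$L$ gate in both networks is good and has $\rho\le1/(20m^2)$. For marked gates of $g'$, this is understood after reversing the argument. On this event, Lemma 5 reduces both minimizations to signs on $\mathcal D_L$.

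In the first diagram, all gates can be satisfied. In the second, the least number of violated gates is $u(G)$. Indeed, a cut gives an assignment that violates one fuse per uncut edge. Conversely, given an assignment, label each vertex by the majority of its three signs. An uncut edge of $G$ then has either a violated fuse or the unique minority sign at a violated vertex gate.

Each violation costs at least $1-\beta$, a violated fuse costs at most $1+\beta$, and the satisfied gates together cost at most $1/10$. On this event, therefore,
$$
(1-\beta)u(G)-\tfrac1{10}\le Y\le(1+\beta)u(G)+\tfrac1{10}.
$$

It remains to bound $Y$ on the complementary event. Substitution replaces a gate by at most $2\Lambda K_j^3$ gates. Hence $O((2\Lambda)^LJ_L)$ units belong to each marked fuse. Only these units differ between the networks, and their outputs are bounded. For every outcome of the noise,
$$
|Y|=O\bigl(m(2\Lambda)^L\bigr)=O\bigl(m\varepsilon_L^{-1/2}\bigr),
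$$
where we used $K_0\ge(2\Lambda)^4$. The exceptional event thus changes the bounds on $\mathbb EY$ by $O(m^7\varepsilon_L^{1/2})=O(1/m)$. ∎

### 5.2 Estimating the means

*Proof of Theorem 1.* We use the assumed algorithm to estimate $\mu$. The procedure for $\mu'$ is identical.

Let $n_0$ be the number of hidden units of $g$. Each perturbed unit contributes at most $16$ in absolute value. Place $Q=10^6n_0^2$ copies of $g$ side by side on disjoint inputs. Their maxima add. By Chebyshev's inequality, the sum is within $Q/2$ of $Q\mu$ with probability at least $0.99$.

Consider the thresholds $kQ$ for integers $|k|\le16n_0+2$. Following Soltanalian (2026), add a precision guard $\operatorname{ReLU}(-1+2^{-B'}x_0)$, with a new input at a new site. Choose $B'=\Theta(\log m)$ so that this weight has the longest encoding in every instance and $2^{-B}\le\min\{\sigma,1/32\}$. All queries then use the same $B$. The guard and the output bias change the maximum by at most $10$.

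The perturbed instance is therefore unsafe with probability at least $0.99$ if $k\le\mu-1$. It is safe with that probability if $k\ge\mu+1$.

Since $B=O(\log m)$, each perturbed coefficient has polynomially many possible values, with probabilities given by differences of normal distribution values. The joint law can be sampled in polynomial time to total variation $0.01$. This is shown in Soltanalian (2026, Appendix C), by an argument that applies to any fixed rational $\sigma$.

For $|k-\mu|\ge1$, one call to the algorithm thus identifies the side of $k$ on which $\mu$ lies with probability greater than $0.6$. Take a majority of $O(\log n_0)$ calls with fresh noise for each $k$. With probability at least $0.99$, the smallest $k$ declared safe is within $2$ of $\mu$.

Finally, $J_L=\gamma_2r\prod_{j<L}K_j^3$. Since $\gamma_2\ge\gamma$, sampling pair modules estimates $J_L$ to any fixed relative accuracy. Lemma 9 and (9) now distinguish the two Max-Cut cases in bounded-error polynomial time. ∎

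**Remark 10 (Scope of the contraction theorem).** The induction also applies to Ising spins. At level zero, restrict the inputs to $\pm1$, charge $1$ for a violated fuse and $\Lambda$ for a violated strong gate, and replace $\lambda_e$ by an independent centered Gaussian field of sufficiently small fixed variance. Take $J_0=1$ and declare all level-zero edges rigid. The base cases of Lemmas 5 and 6 and Theorem 8 are immediate, and Lemma 9 is unchanged. Thus estimating the expected ground-state energy to additive error one is NP-hard, under Turing reductions, for two-dimensional systems with bounded finite-range interactions, boundedly many spins per site, and random fields of that fixed strength.

## 6 Large margins and one dimension

*Proof of Proposition 2.* A network with $t$ hidden units can be maximized exactly by solving one linear program for each of its $2^t$ activation patterns. Maxima add over connected components of the graph on inputs and hidden units.

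(a) We use the shifting method (Hochbaum and Maass, 1985; Baker, 1994). Partition $\mathbb Z^d$ into cubes of side $t$, and consider the $t$ diagonal shifts of this partition. A unit lies in the boundary layer of its cube for at most $2d$ shifts. For some shift, deleting these units removes at most $2dm/t$ of them. Each has output at most $4(3^dR+1)$ in absolute value. The remaining components have bounded size, and a large constant $t$ gives the claim.

(b) Take a Partition instance whose positive integers sum to $A$. Divide them by $A$ to obtain $p_1,\dots,p_n$. Put
$$
g(x)=-|x_0|-|x_n|-\sum_{i=1}^n\bigl||x_i-x_{i-1}|-p_i\bigr|.
$$
The identity $\bigl||t|-p\bigr|=|t-p|+|t+p|-|t|-p$ expresses $g$ as a $(1,9)$-local network with coefficients in $[-1,1]$.

If a partition exists, its signed partial sums give $g=0$. For any $x$, let $y_i\in\{\pm1\}$ be a sign of $x_i-x_{i-1}$. Then $|\sum_iy_ip_i|\le-g(x)$. If no partition exists, it follows that $\max g\le-1/A$. The threshold $-1/(2A)$ separates the cases.

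(c) The verifier deletes all units that vanish on the box and solves each remaining component exactly.

A unit vanishes if its bias is at most $-1$ and its at most $3R$ input weights have magnitude at most $1/(3R)$. Rounding fixes $-1$ and at most doubles magnitudes. So this event has probability at least some $p_0=p_0(\sigma,R)>0$, uniformly over the base coefficients and $B$.

If all units at two consecutive sites vanish, no component crosses between those sites. Disjoint pairs of sites have this property independently, each with probability at least $p_0^{2R}$. By a union bound over occupied sites, all components have $O(\log(s/\delta))$ units with probability at least $1-\delta$. Enumeration then takes time $\operatorname{poly}(s,B,1/\delta)$. ∎

## 7 Related work

**Exact ReLU verification.** The closest result is Soltanalian (2026), from which we take the noise model, the precision guard and the sampler. Its networks have bounded fan-in but no geometric restriction. Recent worst-case lower bounds concern small input dimension (Froese et al., 2026) and small width (Bournez et al., 2026). Wurm (2026) studies parameters quantified over an adversarial set, which is a different problem from random perturbation.

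**Lattice optimization and random fields.** Barahona (1982) proved worst-case hardness of Ising ground states on two-layer grids and on planar graphs with a field. Random fields of any fixed strength destroy ferromagnetic order in two dimensions, as predicted by Imry and Ma (1975) and proved by Aizenman and Wehr (1990). Correlations in that model decay exponentially (Ding and Xia, 2021), which is the obstacle to simply thickening the wires of a worst-case reduction. Dario, Harel and Peled (2021) bound the influence of boundary conditions on spatial averages in general two-dimensional systems. Our construction is compatible with such bounds, since an encoded sign is read from a vanishing fraction of the sites.

**Protection against coefficient errors.** Young, Blume-Kohout and Lidar (2013) use repetition to reduce the relative size of random errors in an Ising objective by the square root of the number of copies. Their encoding takes a product of the problem graph with a code graph, so it does not preserve two-dimensional locality at bounded density as the code grows. Albash, Martin-Mayor and Hen (2018) study how such errors affect unprotected instances. The use of expanders to make copies agree goes back to Papadimitriou and Yannakakis (1991).

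**Fault tolerance and shares.** Recursive simulation that tolerates one failure per block is standard in fault tolerance (Gács, 1986; Aliferis, Gottesman and Preskill, 2006). Carrying a wire as parity shares comes from secret sharing, as in the private circuits of Ishai, Sahai and Wagner (2003). The fact that reversing a product of signs costs only its weakest term is familiar from one-dimensional spin glasses (Bray and Moore, 1987). The contribution here is to use that effect to overcome the cost of wiring in the plane, and to prove that the gain can be iterated.

## 8 Limitations and conclusion

The constant $R$ is very large, and the base networks are adversarial. The theorem does not predict running times on trained models. The proof uses the symmetric box $[-1,1]^n$ in Lemma 6, whereas the earlier reduction uses $[0,1]^n$.

As in the original model, absent connections receive no noise, so chains can cross without interacting. We do not prove hardness for crossing-free architectures, for shared convolutional weights, or for a model that perturbs every possible connection in a window.

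The one-dimensional guarantee is a tail bound of the kind used by Beier and Vöcking (2006). Its exponent depends on $\sigma$ and $R$, and it does not bound the expected running time. Theorem 1 excludes even this guarantee in two dimensions.

Fixed-noise hardness therefore does not require hard instances with an extensive gap. For local one-hidden-layer networks, noise makes exact verification easy in dimension one and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, in no higher dimension.

## Appendix A. Full layout details

*Proof of Lemma 3.* Associate each new main gate with the old site of the gate it replaces, or of the tail of the edge it replaces. A site $p$ receives at most
$$
\kappa(2N+6k_0N)\le M/K
$$
main gates. Number them from zero.

Place main gate $i$ at $Mp+(iK,iK)$. Place the $t$th gate of every comb attached to it at $Mp+(iK+t,iK+t)$, for $1\le t<K$. Call all these locations *anchors*. An anchor holds at most $k_0$ of the gates placed so far and is an endpoint of at most $2k_0$ chains. Anchors in the same row or column are at least $M$ apart.

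The two main gates joined by a cable are associated with equal or neighboring old sites. The endpoints of each chain therefore differ by less than $2M$ in each coordinate.

A chain, with its two attaching edges, needs a walk of exactly $2\ell+2=4M+2$ steps. First use up the surplus by walking right and back, pausing once if the surplus is odd. Then walk horizontally and vertically to the other endpoint. Place the chain gates along this walk.

A walk visits any site at most five times. If it visits a site, one of its endpoints is in the same row or column and within distance $3M$. There are at most fourteen such anchors. The number of gates at a site is therefore at most
$$
14\cdot2k_0\cdot5+k_0=\kappa.\qquad∎
$$

## Appendix B. Full level-zero calculations

### B.1 Mean gaps

*Proof of Lemma 4.* Let $\xi$ and $b$ be independent perturbations of $1$ and $0$. Put
$$
I=[31/32,33/32],\qquad c_0=(1-e^{-31/16})\,\mathbb P\{|Z|\le1/32\}.
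$$
For grid points $t>0$, let $\nu(t)=\mathbb P\{\xi=t\}-\mathbb P\{\xi=-t\}$.

The density $f$ of $1+\sigma Z$ satisfies $f(-t)=e^{-2t/\sigma^2}f(t)$. Rounding and clipping are symmetric, and the endpoints of $I$ are grid points. Hence $\nu\ge0$ and $\nu(I)\ge c_0$. Also $\mathbb E\xi\ge31c_0/32$ and $\mathbb P\{|b|\le1/32\}\ge c_0$.

Suppose $\phi$ is odd in each of its $k$ arguments and nonnegative when they are all positive. For independent copies $\xi_i$ of $\xi$,
$$
\mathbb E\phi(\xi_1,\dots,\xi_k)=\sum_{t_1,\dots,t_k>0}\phi(t)\prod_i\nu(t_i)\ge c_0^k\min_{I^k}\phi.
\tag{10}
$$

By symmetry, the mean of a pair or triple module on a sign pattern depends only on the product of the signs. The gaps are
$$
\gamma_2=\mathbb E\xi\cdot\mathbb E\phi_2(\xi_1,\xi_2;b),\qquad
\gamma_3=\mathbb E\xi\cdot\mathbb E\phi_3(\xi_1,\xi_2,\xi_3,\xi_4),
$$
where
$$
\begin{aligned}
\phi_2(w_1,w_2;b)&=\sum_{y\in\{\pm1\}^2}y_1y_2\operatorname{ReLU}(w\cdot y+b)\\
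&=\max\{|b|,|w_1+w_2|\}-\max\{|b|,|w_1-w_2|\},\\[4pt]
\phi_3(w_1,w_2,w_3,t)&=\sum_{y\in\{\pm1\}^3}y_1y_2y_3\operatorname{ReLU}(w\cdot y-t)\\
&=\phi_2(w_1,w_2;w_3-t)-\phi_2(w_1,w_2;w_3+t).
\end{aligned}
$$

The function $\phi_2$ is odd in each $w_i$ and even in $b$. For positive $w_1,w_2$, it is nonnegative and nonincreasing in $|b|$. It follows that $\phi_3$ is odd in all four arguments and nonnegative when they are positive.

We have $\phi_2(1,1;0)=\phi_3(1,1,1,1)=2$. Moving each argument by at most $1/32$ changes either value by at most $1$. So (10) gives $\gamma_2,\gamma_3\ge\gamma:=c_0^5/2$. Each module has output at most $64$ in absolute value, which gives the upper bound $128$.

For the single module,
$$
\psi(x)=\mathbb E\xi\cdot\mathbb E\max\{|b|,|\xi x|\}.
$$
This is even and convex, and $\psi(1)-\psi(0)\ge\frac{15}{16}c_0^2\,\mathbb E\xi\ge\gamma$. Convexity gives (b). ∎

### B.2 The base case of Theorem 8

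Each entry of a level-zero table is a sum of $O(r)$ independent bounded terms, and $J_0\ge\gamma r$. After division by $J_0$, its variance is $O(1/r)$.

The mean table is constant on $\mathcal C_c$. Its normalized violation costs are $1$ for a fuse and lie in $[\Lambda,\Lambda'-1]$ for a strong gate. Hence $\mathbb E\rho_c^2=O(1/r)$, and the numerical conditions for goodness fail with probability $O_\beta(1/r)$.

It remains to check (2). For one perturbed single module $\varphi$, consider the quotient
$$
\frac{\varphi(1)-\varphi(t)}{1-t},\qquad 0\le t<1,
$$
extended continuously to $t=1$. Its mean is at least $\gamma$. Separate the two units according to the signs of their output weights. Convexity of ReLU then writes the quotient as a difference of two continuous nondecreasing functions, each bounded by $8$ in absolute value.

For each of these two random functions, choose $O(1/\gamma)$ points, including $0$ and $1$, between which its mean rises by at most $\gamma/16$. Apply Chebyshev's inequality with tolerance $\gamma/16$ at those points. By monotonicity, its average over the single modules of the edge is uniformly within $\gamma/8$ of its mean, except with probability $O(1/r)$.

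Outside these events, the average quotient exceeds $\gamma/2$ everywhere. Since there are at least $2C_0r/\gamma$ modules, this gives (2) for the positive sign. The negative sign is symmetric. ∎

## References

- M. Aizenman and J. Wehr (1990). Rounding effects of quenched randomness on first-order phase transitions. *Commun. Math. Phys.* 130.
- T. Albash, V. Martin-Mayor and I. Hen (2018). Analog errors in Ising machines. arXiv:1806.03744.
- P. Aliferis, D. Gottesman and J. Preskill (2006). Quantum accuracy threshold for concatenated distance-3 codes. *Quantum Inf. Comput.* 6.
- B. Baker (1994). Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41.
- F. Barahona (1982). On the computational complexity of Ising spin glass models. *J. Phys. A* 15.
- R. Beier and B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35.
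- P. Berman and M. Karpinski (1999). On some tighter inapproximability results. *ICALP*.
- O. Bournez, J. Cohen, L. Cohen and A. Wurm (2026). Fractal gadgets for neural networks: The complexity of the narrow regime. arXiv:2610.06092.
- A. Bray and M. Moore (1987). Scaling theory of the ordered phase of spin glasses. *Heidelberg Colloquium on Glassy Dynamics*.
- P. Dario, M. Harel and R. Peled (2021). Quantitative disorder effects in low-dimensional spin systems. arXiv:2101.01711.
- J. Ding and J. Xia (2021). Exponential decay of correlations in the two-dimensional random field Ising model. *Invent. Math.* 224.
- I. Dinur (2007). The PCP theorem by gap amplification. *J. ACM* 54.
- V. Froese, M. Grillo, C. Hertrich and M. Stargalla (2026). Parameterized hardness of zonotope containment and neural network verification. *ICLR*; arXiv:2509.22849.
- P. Gács (1986). Reliable computation with cellular automata. *J. Comput. Syst. Sci.* 32.
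- D. Hochbaum and W. Maass (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32.
- Y. Imry and S.-K. Ma (1975). Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.* 35.
- Y. Ishai, A. Sahai and D. Wagner (2003). Private circuits: Securing hardware against probing attacks. *CRYPTO*.
- G. Katz, C. Barrett, D. Dill, K. Julian and M. Kochenderfer (2017). Reluplex: An efficient SMT solver for verifying deep neural networks. *CAV*.
- C. Papadimitriou and M. Yannakakis (1991). Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43.
- M. Sälzer and M. Lange (2021). Reachability is NP-complete even for the simplest neural networks. *Reachability Problems*.
- M. Soltanalian (2026). Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375.
- D. Spielman and S.-H. Teng (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* 51.
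- A. Wurm (2026). Security properties of neural networks as decision problems. arXiv:2609.39768.
- K. Young, R. Blume-Kohout and D. Lidar (2013). Adiabatic quantum optimization with the wrong Hamiltonian. arXiv:1310.0529.
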